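# Locally Private $Z$-Statistics: Tight Bounds on the Distance to Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $Z$-test rests on a statistic distributed as $\mathcal N(\mu,s^2)$. We determine how close a statistic can come to this law, in total variation, when it is computed under pure $\epsilon$-local differential privacy from $n$ draws of $\mathcal N(\mu,\sigma^2)$ with $|\mu|\le R$. At the optimal width $s=\Theta(\sigma/\epsilon\sqrt n)$, the distance can already be made exponentially small in $\epsilon^2n$. For wider statistics we find the error exponent together with its leading constant. In particular, for fixed $\epsilon$, $s$ and $R\ge\sigma$, the least possible distance is
$$\exp\Big(-(1+o(1))\,\frac{\epsilon s}{4\sigma}\,n^{3/2}\sqrt{\log n}\Big).$$
A non-interactive protocol with one bit per user attains this bound, and even a trusted curator cannot improve on it.

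## 1 Introduction

In the local model of differential privacy (Warner, 1965; Dwork et al., 2006; Kasiviswanathan et al., 2008), users randomize their data before anyone else sees it. Gaboardi, Rogers and Sheffet (2018) gave a $Z$-test in this model. Their input is $X_1,\dots,X_n\sim\mathcal N(\mu,\sigma^2)$, with $\sigma$ known and $|\mu|\le R$. Their output is a number $T$ whose law is within some $\beta$ of $\mathcal N(\mu,s^2)$. An analyst can use $T$ in any procedure designed for a sample mean, and every probability she reports is correct up to $\pm\beta$.

They point out two limitations. The test can never offer more certainty than $1-\beta$. Also, normality is obtained by adding Gaussian noise, so the protocol is only $(\epsilon,\delta)$-private. Under pure privacy some error is unavoidable, because likelihood ratios are bounded by $e^{\epsilon n}$ while Gaussian likelihood ratios are unbounded. This work asks how large that error has to be.

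**Our Contribution.** Write $S=s\sqrt n/\sigma$ for the factor by which the standard error is inflated, and $\rho=R/\sigma$. Let $\beta_n$ be the infimum of the errors attainable with $n$ users under pure $\epsilon$-local differential privacy (LDP).

The protocol of Gaboardi et al. has $S\asymp\epsilon^{-1}\sqrt{\log(n/\beta)\log(1/\delta)}$. The transformation of Bun, Nelson and Stemmer (2018) makes it purely private if $\delta$ is somewhat smaller than $\beta/n$. This gives $\log(1/\beta)=O(\epsilon S)$. We show that the true exponent is proportional to $n$.

First, for $\epsilon\le1$, $s\le R/4$ and $e^{-R^2/s^2}\le\beta\le1/10$, the optimal number of users is
$$\Theta\Big(\frac1{\epsilon^2}\Big(\frac{\sigma^2}{s^2}+\log\frac R{s\beta}\Big)\Big)$$
(Corollary 7 and Theorem 13). So $\log(1/\beta)$ enters additively rather than multiplicatively.

Our main result concerns larger $S$. Fix any $\epsilon>0$ and let $n\to\infty$. The other parameters may depend on $n$, subject to $\rho\ge1$ and $\log S=o(n)$. Writing $a\ll b$ for $a/b\to0$, define
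$$\Lambda=\begin{cases}\dfrac{n\,\epsilon^2S^2}{8\rho^2}&\text{in regime (a): }\ \rho\ll S\ll\rho^2,\\[3mm] n\,\epsilon S\sqrt{\tfrac18\log(S/\rho^2)}&\text{in regime (b): }\ S\gg\rho^2.\end{cases}\tag{1}$$
We prove that
$$\log(1/\beta_n)=(1+o(1))\,\Lambda,$$
and that the same exponent is optimal in the centralized model (Theorems 12 and 14). The formula in the abstract is regime (b) with $s,R,\sigma$ fixed.

By sufficiency, one draw of $\mathcal N(\mu,\sigma^2/m)$ is equivalent to $m$ draws of $\mathcal N(\mu,\sigma^2)$. Our bounds therefore also give the optimal error of $m$ purely private synthetic data points, with $S=\sqrt{n/m}$.

We do not determine the constants at the crossovers $S\asymp\rho$ and $S\asymp\rho^2$. We assume exact real arithmetic and make no claims about running time.

### 1.1 Our Techniques: Overview

**Basic Tools.** Users add no Gaussian noise for the sake of privacy. They send randomized-response bits, which a Bernoulli factory turns into exactly Gaussian variables. The only error comes from running out of bits, and it is exponentially small.

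**Beyond Exponential Accuracy.** With a small probability, this base protocol consults no user at all. We use that event to correct the output density one point $t$ at a time. For large $t$ this requires a *nonnegative* and almost unbiased estimator of the Gaussian likelihood ratio $\exp(t\mu/s^2-\mu^2/2s^2)$. Privacy allows such an estimator to follow its target only on an interval $|\mu|\le P$ with $2P|t|/s^2\le\epsilon n$. We show that it can then match about $nP^2/2\sigma^2$ Taylor coefficients of the target at $0$. In regime (b) the error at $t$ is therefore about
$$\exp\Big(-\frac{t^2}{2s^2}-\frac{nP^2}{2\sigma^2}\log\frac PR\Big),$$
and the worst $t$ gives (1).

**Lower Bounds.** Every output probability is an entire function of $\mu$. By the three-circles theorem, very high accuracy on $[-R,R]$ forces accuracy on a much longer interval. On that interval it contradicts privacy.

### 1.2 Related Work

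Joseph, Kulkarni, Mao and Wu (2019) obtained the optimal order of accuracy for locally private estimation of a Gaussian mean with known variance. Kalinin and Steinberger (2024) found an asymptotically normal estimator of least variance for $\epsilon\le1.04$. These results concern tail bounds and weak limits, rather than the distance to normality.

Private Gaussian sampling has been studied in the centralized model by Ghazi, Hu, Kumar and Manurangsi (2023), Cheu and Nayak (2025), Iverson, Kamath and Mouzakis (2025), and Zare Moayedi, Yassaee and Ebrahimi (2026). That line of work mostly uses approximate privacy, and optimizes the dependence on the dimension and the number of outputs. Li and Liu (2026) study exact reproduction of one experiment from another using a random number of observations. Here $n$ is fixed, so exact reproduction is impossible.

The closest precedent for our main lower bound is due to Kamath et al. (2023). They used analytic continuation to rule out unbiased, purely private estimators of a Gaussian mean. Our argument is a quantitative form of that idea.

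Several other tools are borrowed. Bernoulli factories are due to Keane and O'Brien (1994) and Nacu and Peres (2005). The Poisson device for exponentials is standard in that area (see Dughmi et al., 2017). The cutoff in Lemma 9 is Ehrenpreis's, and the Gaussian weight in Lemma 10 is that of Bargmann (1961).

## 2 Preliminaries

An $\epsilon$-randomizer is a randomized map whose output probabilities change by a factor of at most $e^\epsilon$ between any two inputs.

**Definition 1.** A protocol is *one-shot $\epsilon$-LDP* if it accesses each datum at most once, through an $\epsilon$-randomizer chosen using public coins and earlier answers. It is *non-interactive* if the randomizers depend only on the public coins.

The quantity $\beta_n$ refers to one-shot protocols.

**Definition 2.** A mechanism is *$(s,\beta)$-Gaussian* if, for every $|\mu|\le R$, its output on i.i.d. $\mathcal N(\mu,\sigma^2)$ data is within total variation distance $\beta$ of $\mathcal N(\mu,s^2)$.

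We write $g_\mu$ for the density of $\mathcal N(\mu,s^2)$, and $\phi,\Phi$ for the standard normal density and distribution function. Complex numbers are written $z=x+iy$. Positive constants $c,C$ may change from line to line.

**Useful Bounds.** The following fact is used in both the upper and the lower bounds.

**Fact 3.** *Let $W$ be a bounded randomized function of $k$ i.i.d. draws from $\mathcal N(\mu,B^2)$. Then $\mu\mapsto\mathbb E_\mu W$ extends to an entire function, and $|\mathbb E_{x+iy}W|\le e^{ky^2/2B^2}\,\mathbb E_x|W|$.*

This follows by integrating the identity $|\phi(v-x-iy)|=e^{y^2/2}\phi(v-x)$.

### 2.1 Existing Mechanisms

Put $\tau=\tanh(\epsilon/2)$. For a query $f$ with values in $[-1,1]$, *randomized response* returns a sign with mean $\tau f(X)$. It is an $\epsilon$-randomizer.

We also use the first stage of Gaboardi et al. (2018, Section 3). For $\epsilon\le1$, $\sigma\le R$ and $\beta\le1/2$, it is a one-shot $\epsilon$-LDP protocol on $O(\epsilon^{-2}\log(R/\sigma\beta))$ users. With probability at least $1-\beta/2$, it finds a point within $2\sigma$ of $\mu$.

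An *$x$-coin* is a random sign with mean $x$. A procedure has *cost $O(k)$*, for $k\ge1$, if the number $N$ of inputs it reads satisfies $\mathbb P[N>u]\le Ce^{-u/Ck}$ for all $u$.

By Chernoff's bound, $m$ independent runs read more than $C'k(m+u)$ inputs with probability at most $e^{-u}$. It follows that costs multiply under composition. Indeed, the total exceeds $u$ only if the outer procedure makes more than $j$ calls or the first $j$ calls read more than $u$ inputs. Take $j=\lfloor u/2C'k\rfloor$, where $k$ is the inner cost.

**Fact 4.** *(i) (Nacu and Peres, 2005, Theorem 2 and the remark after Definition 1.) Let $F$ be real analytic on a closed interval $I\subset(-1,1)$, with values in $(-1,1)$. Then an $F(x)$-coin can be made from $x$-coins at cost $O(1)$, uniformly over $x\in I$.*

*(ii) Let $F(w)=\sum_{j\ge0}a_jw^j$, where the $a_j$ are real, $|a_j|\le M\varrho^j$ and $\varrho<1$. Then a coin with mean $(1-\varrho)F(w)/M$ can be made from $w$-coins at cost $O(1/(1-\varrho))$.*

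For (ii), pick $j$ with probability $(1-\varrho)\varrho^j$. Multiply $j$ input coins and an independent sign of mean $a_j/(M\varrho^j)$.

## 3 A $Z$-Statistic of Optimal Width

We begin with the case where a bound $B\ge\max\{|\mu|,\sigma\}$ is known.

> **Algorithm 1: Base protocol.** Input: $B$, $s$, and $N$ users.
> 1. User $i$ draws $G_i\sim\mathcal N(0,B^2-\sigma^2)$ and applies randomized response to $\operatorname{sign}(X_i+G_i)$. The analyst turns these bits into $(\mu/2B)$-coins as needed, using Lemma 6.
> 2. Set $m=\lceil8B^2/s^2\rceil$. For $j=1,\dots,m$, propose $u$ from the density proportional to $e^{-u^2/2+|u|}$ and toss $\mathrm{Poisson}(2|u|)$ coins. If all of them show $\operatorname{sign}(u)$, set $U_j=u$. Otherwise propose again.
> 3. Set $T_0=\frac{2B}m\sum_jU_j$, or $T_0=0$ if the bits run out.
> 4. Output $T_0+\mathcal N(0,s^2-4B^2/m)$.

**Theorem 5.** *Algorithm 1 is non-interactive and $\epsilon$-LDP. Suppose that $\max\{|\mu|,\sigma\}\le B$ and $N\ge C\tau^{-2}(m+\log(1/\beta))$, where $C$ is a universal constant. Then its output is within $\beta$ of $\mathcal N(\mu,s^2)$ in total variation, and its density is everywhere within $\beta/s$ of $g_\mu$.*

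**Lemma 6.** *If $\max\{|\mu|,\sigma\}\le B$, then a $(\mu/2B)$-coin can be made from the bits of step 1 at cost $O(\tau^{-2})$.*

*Proof.* The bits are $\tau x$-coins, where $x=2\Phi(\mu/B)-1$. Let $k=\lceil1/\tau\rceil$. Mixing the bits with fair signs gives $(x/8k)$-coins. Run a random walk with these steps until it reaches $\pm k$.

Each step increases the square of the position by at least $3/4$ in expectation. So the expected duration is at most $4k^2/3$ from any starting point, and the Markov property gives cost $O(k^2)$. By the gambler's ruin formula, the exit sign has mean
$$v=\tanh\big(k\operatorname{artanh}(x/8k)\big),\qquad |v|\le1/8.$$
Fact 4(i) gives coins of mean $w=4v$.

Now $x=F(w)$, where $F(w)=8k\tanh\big(k^{-1}\operatorname{artanh}(w/4)\big)$. For complex $|w|\le2$ we have $|F(w)|\le8\tan(\operatorname{artanh}\frac12)<5$. The $j$th Taylor coefficient of $F$ is therefore at most $5\cdot2^{-j}$ in modulus, and Fact 4(ii) gives $(x/10)$-coins. Finally, apply Fact 4(i) to the map $x/10\mapsto\frac12\Phi^{-1}(\frac{1+x}2)$. Neither use of Fact 4(i) depends on $\epsilon$. ∎

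*Proof of Theorem 5.* Privacy holds because each user sends one randomized response.

Suppose first that bits are unlimited, and put $x=\mu/2B$. A proposal $u$ is accepted with probability $e^{-|u|+xu}$. Hence $U_j\sim\mathcal N(x,1)$, and the output is exactly $\mathcal N(\mu,s^2)$.

Each trial succeeds with probability at least $1/(2\sqrt e)$ and has cost $O(1)$ in coins. So each $U_j$ has cost $O(\tau^{-2})$ in bits, and $N$ bits run out with probability at most $\beta$. The density bound follows because the noise in step 4 has variance at least $s^2/2$, and so has density at most $1/s$. ∎

**Corollary 7.** *For $\epsilon\le1$, $s\le R/4$ and $\beta\le1/10$, there is a one-shot $\epsilon$-LDP, $(s,\beta)$-Gaussian protocol with $O\big(\epsilon^{-2}(\sigma^2/s^2+\log(R/s\beta))\big)$ users.*

*Proof.* Users add noise to raise their standard deviation to $\sigma'=\max\{\sigma,s\}$. If $\sigma'\ge R$, run Algorithm 1 with $B=\sigma'$. Otherwise locate $\mu$ within $2\sigma'$ as in Section 2.1 and recenter. Then run Algorithm 1 on new users with $B=2\sigma'$ and error $\beta/2$. ∎

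## 4 Attaining the Optimal Error Exponent

In this section we rescale so that $\sigma=1$. Thus $\rho=R$ and $s^2=S^2/n$. Fix $\epsilon>0$ and $\eta\in(0,1/20)$. Constants may depend on both, and all statements are for sufficiently large $n$.

In the two regimes of (1), set
$$\text{(a)}\quad P_0=\frac{1+\eta}{1-7\eta}R,\quad t_1=\frac{\epsilon ns^2}{2P_0};\qquad\qquad\text{(b)}\quad P_0^2=\frac{4\Lambda}{n\log(S/R^2)},\quad t_1=s\sqrt{2\Lambda}.$$
For $0<|t|\le t_1$ put $P_t=\min\{P_0,\ \epsilon ns^2/(2|t|)\}$. In regime (a), $P_t=P_0$. In regime (b),
$$P_t^2=P_0^2\min\Big\{1,\frac{\Lambda s^2}{2t^2}\Big\},\qquad \log\frac{P_0}R=\Big(\frac12+o(1)\Big)\log\frac S{R^2}.\tag{2}$$
In both regimes,
$$1\ll P_0\ll S\ll t_1,\qquad P_t\ge P_0/2,\qquad(1-7\eta)P_t\ge(1+\eta)R.$$
In particular $\log P_0=o(n)$ and $P_0/s=o(\sqrt n)$. All $o(\cdot)$ terms below are uniform in $t$. Finally, for $r\geq R$ define the increasing function
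$$\psi(r)=\frac{r^2}2\log\frac rR-\frac{r^2-R^2}4,$$
and put
$$\mathcal E(P)=\exp\big(-(1-\eta)\,n\,\psi((1-7\eta)P)\big).$$

A *$k$-user estimator* is a real statistic of a non-interactive protocol in which at most $k$ users send one randomized response each. Bounds on an estimator hold for every transcript. Its *bias* for a function $D$ is $|\mathbb E_\mu W-D(\mu)|$.

### 4.1 Removing a Small Bias

**Lemma 8.** *Let $D(\mu)=\int\alpha(\omega)e^{i\omega\mu}d\omega$ be real-valued, and suppose $Z=\int|\alpha(\omega)|e^{\omega^2/2k}d\omega<\infty$. Then $D$ has an unbiased $k$-user estimator bounded by $(2/\tau)^kZ$.*

*Proof.* Draw $\omega$ with density $|\alpha(\omega)|e^{\omega^2/2k}/Z$. A public fair coin assigns to user $j$ either $\cos(\omega X_j/k)$ or $\sin(\omega X_j/k)$. Let $Y_j$ be her answer, multiplied by $2/\tau$ or $2i/\tau$ respectively. Then $\mathbb E\prod_jY_j=e^{i\omega\mu-\omega^2/2k}$. Output the real part of $Z\frac{\alpha(\omega)}{|\alpha(\omega)|}\prod_jY_j$. ∎

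In the next two lemmas, $P_0/4\le P\le P_0$ and $D$ is real on the real axis. The first lemma uses very few users to reduce a bias of $e^{-cn}$ to $e^{-Kn}$, for any constant $K$.

**Lemma 9.** *Fix $c,C,K>0$. Suppose $D$ is analytic and bounded by $e^{Cn}$ within distance $\eta P/4$ of $[-P,P]$, and that $|D|\le e^{-cn}$ on $[-P,P]$. Then there is an $o(n)$-user estimator bounded by $e^{-cn/2}$ whose bias for $D$ is at most $e^{-Kn}$ on $|\mu|\le(1-\eta)P$.*

*Proof.* Let $j=\lceil(C+K+1)n\rceil$. Convolve the indicator of $|x|\le(1-\eta/2)P$ with $j$ centered uniform densities of width $\eta P/j$. The result $\chi$ equals $1$ on $|x|\le(1-\eta)P$ and vanishes outside $[-P,P]$. It satisfies $|\chi^{(l)}|\le(2j/\eta P)^l$ for $l\le j$.

Cauchy's estimate gives $|D^{(l)}|\le e^{Cn}(4j/\eta P)^l$ on $[-P,P]$ for $l\le j$. Hence $|(D\chi)^{(j)}|\le e^{Cn}(6j/\eta P)^j$. Put $\Omega=6ej/(\eta P)$, which is $o(n)$. Then $(D\chi)(\mu)=\int\alpha(\omega)e^{i\omega\mu}d\omega$ with
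$$|\alpha(\omega)|\le P\min\big\{e^{-cn},\ e^{Cn-j}(\Omega/|\omega|)^j\big\}.$$
Discarding the frequencies $|\omega|>\Omega$ changes the integral by $O(e^{Cn-j})\le e^{-Kn}$. Apply Lemma 8 to the rest, with $k=\lceil\Omega\rceil$. The resulting estimator is bounded by $(2/\tau)^k\,2\Omega P\,e^{\Omega/2-cn}=e^{-cn+o(n)}$. ∎

Once the bias is this small, we can afford the factor $(2/\tau)^n$ that comes from using every user.

**Lemma 10.** *For all $C,K'>0$ there is a $K$ with the following property. Suppose $D$ is analytic on $|z|\le P$ and satisfies*
$$|D(x+iy)|\le e^{Cn+(1-\eta)ny^2/2}\ \text{ on this disc},\qquad|D|\le e^{-Kn}\ \text{ on }[-P,P].$$
*Suppose also that $r=(1-\eta)P\ge(1+\eta)R$. Then there is an $n$-user estimator bounded by $e^{-K'n}$ whose bias for $D$ is at most $e^{-(1-\eta)n\psi(r)}$ on $[-R,R]$.*

*Proof.* Put $n_1=(1-\eta/2)n$ and $K_1=K'+\log(2/\tau)+1$. Let
$$G(z)=e^{n_1z^2/4}D(z)=\sum_kG_kz^k.$$
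We claim that for $|z|\le r$,
$$|G(z)|\,e^{-n_1|z|^2/4}=|D(z)|\,e^{-n_1y^2/2}\le e^{-K_1n}.\tag{3}$$

Define $Y$ by $\eta Y^2/4=C+K_1$. For $|y|\ge Y$, the growth hypothesis gives (3). For $0<|y|<Y$, consider the half-disc of radius $4Y$ that is centered at $x$ and contains $z$. It lies inside the disc of radius $P$. Seen from $z$, its diameter has harmonic measure $1-\frac4\pi\arctan(|y|/4Y)\ge\frac12$. Since $\log|D|$ is subharmonic,
$$\log|D(z)|\le-Kn/2+Cn+8Y^2n.$$
Taking $K=2(K_1+C+8Y^2)$ proves (3), including the immediate case $y=0$.

Let $d=\lfloor n_1r^2/2\rfloor$ and
$$D^\circ(z)=e^{-n_1z^2/4}\sum_{k\le d}G_kz^k.$$
We show that $D^\circ$ has a small unbiased estimator, and that it is close to $D$ on $[-R,R]$.

For $k\le d$, the function $v\mapsto v^ke^{-n_1v^2/4}$ on $[0,\infty)$ attains its maximum $m_k$ at $v=\sqrt{2k/n_1}\le r$. Cauchy's estimate at this radius, with (3), gives $|G_k|\le e^{-K_1n}/m_k$. Therefore
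$$|D^\circ(x+iy)|\le e^{-K_1n+n_1y^2/2}\sum_{k\le d}\frac{|z|^ke^{-n_1|z|^2/4}}{m_k}.$$
Each summand is at most $1$. By strong log-concavity, it is at most $e^{-n_1(|x|-r)^2/4}$ when $|x|\ge r$. So the integral of the sum over $x$ is $O(dr)=e^{o(n)}$.

Write $D^\circ(\mu)=\int\alpha(\omega)e^{i\omega\mu}d\omega$. Computing $\alpha(\omega)$ along the line $y=-\omega/n_1$ gives
$$|\alpha(\omega)|\le e^{-K_1n+o(n)}e^{-\omega^2/2n_1}.$$
Since $n_1=(1-\eta/2)n$, Lemma 8 with $k=n$ gives an unbiased estimator of $D^\circ$ bounded by $e^{-K'n}$.

For $k>d$, use Cauchy's estimate at radius $r$. For $|\mu|\le R$ this gives
$$|D(\mu)-D^\circ(\mu)|\le\frac{e^{-K_1n}}{1-R/r}\;e^{n_1(r^2-\mu^2)/4}\Big(\frac{|\mu|}r\Big)^{n_1r^2/2}.$$
The right side increases with $|\mu|$ on $[0,r]$. At $|\mu|=R$ it is at most $e^{-n_1\psi(r)}$. ∎

### 4.2 Nonnegative Estimators of the Likelihood Ratio

**Lemma 11.** *Let $0<|t|\le t_1$ and $\theta=t/s^2$. Put $F(\mu)=g_\mu(t)/g_0(t)=e^{\theta\mu-\mu^2/2s^2}$. There is an $n$-user estimator with values in $[0,e^{C|\theta|P_0+o(n)}]$ whose bias for $F$ is at most $\mathcal E(P_t)$ on $[-R,R]$.*

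*Proof.* **Step 1: the main factor.** Set
$$n'=\lfloor(1-2\eta)n\rfloor,\qquad a=\theta/n',\qquad Q=(1-3\eta)P_t,\qquad\xi=|a|Q.$$
Since $2|\theta|P_t\le\epsilon n$, we have $\xi\le(1-\eta/2)\epsilon/2$.

Let $[X]$ denote the projection of $X$ onto $[-Q,Q]$. Write $e^{a[X]}=\cosh\xi+f(X)\sinh\xi$, so that $|f|\le1$. Each of $n'$ users sends a randomized response $Y_i$ to $f$. Put
$$w_i=\cosh\xi\,\big(1+Y_i\,\tau^{-1}\tanh\xi\big).$$
The ratio $\tau^{-1}\tanh\xi$ is bounded away from $1$, so $e^{-C\xi}\le w_i\le e^{C\xi}$. The product $\prod_iw_i$ has mean $M(\mu)^{n'}$, where $M(\mu)=\mathbb E_\mu e^{a[X]}$.

Consider the rectangle $\mathcal R=\{|x|<(1-\eta)Q,\ |y|<\eta Q/2\}$. On it, Cauchy–Schwarz gives
$$\big|M(z)-e^{az+a^2/2}\big|\le e^{y^2/2}\int_{|v|>Q}(e^\xi+e^{av})\,\phi(v-x)\,dv\le Ce^{-\eta^2Q^2/8}.$$
Also $a\to0$ and $|az|\le C$, so $M(z)e^{-az}\to1$ uniformly on $\mathcal R$. Hence $F=M^{n'}e^{nu}$, where
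$$u(z)=-\frac{n'}n\log\big(M(z)e^{-az}\big)-\frac{z^2}{2S^2}.$$
The function $u$ is analytic on $\mathcal R$ and real on its real section. It satisfies $|u|\le\gamma$ for some positive $\gamma=o(1)$.

**Step 2: the factor $e^{nu}$.** Let $\varphi$ map the fixed rectangle $\mathcal R/Q$ conformally onto the unit disc, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry, $\varphi$ is real at real points. Fix $\varrho<1$ with $|\varphi|<\varrho$ on $[-(1-2\eta),1-2\eta]$.

Let $|\mu|\le(1-2\eta)Q$. Lemma 6 with $B=Q$, followed by Fact 4(i), gives coins of mean $\varphi(\mu/Q)/\varrho$. The function $u/\gamma$ is a power series in $\varphi(\mu/Q)$ with real coefficients of modulus at most $1$. So Fact 4(ii) gives coins of mean $(1-\varrho)u(\mu)/\gamma$, at a cost of $O(1)$ users each.

Put $\lambda=n\gamma/(1-\varrho)=o(n)$ and toss $\mathrm{Poisson}(2\lambda)$ of these coins. The probability that none shows $-1$ is $e^{-\lambda+nu(\mu)}$. Allow $\lfloor\eta n/2\rfloor$ new users for the tosses, and set
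$$W'=e^{-\lambda}+e^\lambda\,\mathbf 1\{\text{there is at least one toss, the users suffice, and all tosses show }+1\}.$$
With unlimited users, $W'$ would have mean $e^{nu(\mu)}$. The users run out with probability at most $e^{-cn}$. After decreasing $c$, the bias is at most $e^{-cn}$ on $|\mu|\le(1-2\eta)Q$.

By Fact 3 with $B=Q$, the function $e^{nu(z)}-\mathbb E_zW'$ is bounded by $e^{Cn}$ on $\mathcal R$. Apply Lemma 9 to it, with $P=(1-2\eta)Q$ and further new users, and add the result to $W'$. For any fixed $K$, we obtain an estimator $W''\in[\frac12e^{-\lambda},3e^\lambda]$. Its bias for $e^{nu}$ is at most $e^{-(K+\epsilon)n}$ on $|\mu|\le(1-6\eta)P_t$.

**Step 3: the remaining bias.** The estimator $W_*=W''\prod_iw_i$ uses at most $(1-\eta)n$ users. For a constant $C_1$ that does not depend on $K$,
$$e^{-C_1n}\le W_*\le e^{C|\theta|P_t+o(n)}\le e^{C_1n}.$$
Since $M^{n'}\le e^{\epsilon n}$ on the real line, the function $D(z)=F(z)-\mathbb E_zW_*$ is at most $e^{-Kn}$ in modulus at real points with $|\mu|\le(1-6\eta)P_t$.

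On $|z|\le P_t$ we have $|F(z)|\le e^{\epsilon n+ny^2/2S^2}$. Together with Fact 3, this shows that $D$ meets the growth hypothesis of Lemma 10, with a constant independent of $K$.

Choose $K$ as in that lemma for $K'=C_1+1$, and take $P=(1-6\eta)P_t$. We obtain an estimator $W_\circ$ for $D$, with $|W_\circ|\le\frac12e^{-C_1n}$ and bias at most $\mathcal E(P_t)$ on $[-R,R]$. According to a public fair coin, compute either
$$2W_*-e^{-C_1n}\qquad\text{or}\qquad2W_\circ+e^{-C_1n}.$$
Both are nonnegative, and the overall mean is $\mathbb E_\mu W_*+\mathbb E_\mu W_\circ$. ∎

### 4.3 Correcting the Base Protocol

Consider Algorithm 1 with $B=P_0$ and $N=\lfloor n/2\rfloor$. Here $m=o(n)$, so Theorem 5 applies with error $e^{-c_1n}$ for some constant $c_1>0$. Let
$$\kappa=c_1/4,\qquad t_0=s\sqrt{\kappa n},\qquad J=[-t_0,t_0].$$
We *fold* the output: a value outside $J$ is replaced by a uniform draw from $[-s,s]$. Let $h_\mu$ be the resulting density.

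Call a run *idle* if, for every $j\le m$, the first proposal lies in $[-1,1]$ and its Poisson count is zero. This event is decided by coins that can be tossed in advance, and it has probability $p=e^{-O(m)}=e^{-o(n)}$. An idle run reads no bits. Its contribution $\nu(t)$ to $h_\mu(t)$ therefore does not depend on $\mu$, and $\int\nu=p$. An idle run has $|T_0|\le2P_0$, so
$$\nu(t)\ge\frac p{s\sqrt{2\pi}}\,e^{-(|t|+2P_0)^2/s^2}=s^{-1}e^{-t^2/s^2-o(n)}\qquad(t\in J).\tag{4}$$

The final algorithm replaces the idle runs. It uses $n$-user estimators $V_t\in[0,b(t)]$ with $\int b\le p$, which are constructed in the proof below.

> **Algorithm 2: Corrected protocol.**
> 1. Toss the coins that decide whether the run is idle. If it is not, run Algorithm 1, fold, and output the result.
> 2. If it is idle, draw $t$ from the sub-probability density $b/p$. Compute $V_t$, and output $t$ with probability $V_t/b(t)$.
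> 3. If nothing has been output, output a draw from $\nu/p$.

**Theorem 12.** *Algorithm 2 is non-interactive and $\epsilon$-LDP, and each user sends at most one bit. In both regimes of (1), it is $(s,\beta)$-Gaussian with $\log(1/\beta)\ge(1-20\eta)\Lambda$.*

*Proof.* Public coins determine the branch, the point $t$ and all the queries. Each user answers at most one randomized-response query. This proves the first claim.

**Points in $J$.** For $t\in J$, let $D_t(\mu)=(g_\mu(t)-h_\mu(t))/\nu(t)$. Suppose $|\mu|\le P_0$. Before folding, the output density is within $e^{-c_1n}/s$ of $g_\mu$. Folding adds at most $s^{-1}e^{-\kappa n/2+o(n)}$, and only on $[-s,s]$. By (4),
$$|D_t(\mu)|\le e^{-\kappa n/3}.$$

Given the bits, the conditional density of the folded output is at most $2/s$. Fact 3 with $B=P_0$, together with (4) and $S\ge P_0$, shows that $D_t$ is entire with
$$|D_t(x+iy)|\le e^{Cn+ny^2/2P_0^2}.$$

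Apply Lemma 9 to $D_t$ with $P=P_0$, obtaining $W_1$. By Fact 3, $D_t(z)-\mathbb E_zW_1$ meets the growth hypothesis of Lemma 10, with a constant independent of $K$. Choose $K$ as in that lemma for $K'=1$, and apply it with $P=(1-\eta)P_0$, obtaining $W_2$.

Let $W$ be $2W_1$ or $2W_2$ according to a public fair coin. Then $|W|\le1/4$, and its bias for $D_t$ is at most $\mathcal E(P_0)$ on $[-R,R]$. Set
$$V_t=\nu(t)\big(\tfrac12+W\big),\qquad b(t)=\tfrac34\nu(t).$$

**Points outside $J$.** For $t_0<|t|\le t_1$, let $V_t$ be $g_0(t)$ times the estimator of Lemma 11. Let $b(t)$ be $g_0(t)$ times the upper bound in that lemma. Since $P_0=o(t_0)$, we have $|\theta|P_0=o(t^2/s^2)$. Hence the integral of $b$ over this range is at most $e^{-\kappa n/3}\le p/4$. For $|t|>t_1$, set $V_t=b(t)=0$. Thus $\int b\le p$.

**The output law.** For $|\mu|\le R$, define $e_\mu$ by
$$\mathbb E_\mu V_t=\tfrac12\nu(t)+g_\mu(t)-h_\mu(t)+e_\mu(t).$$
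Recall that $\nu$ and $h_\mu$ vanish outside $J$. The three steps of Algorithm 2 together produce the density
$$\big(h_\mu(t)-\nu(t)\big)+\mathbb E_\mu V_t+\frac{\nu(t)}p\Big(p-\int\mathbb E_\mu V_{t'}\,dt'\Big)=g_\mu(t)+e_\mu(t)-\frac{\nu(t)}p\int e_\mu.$$
Its total variation distance from $g_\mu$ is at most
$$\int|e_\mu|\le\mathcal E(P_0)+\int_{t_0<|t|\le t_1}g_0(t)\,\mathcal E(P_t)\,dt+2e^{-(t_1-R)^2/2s^2}.\tag{5}$$

In regime (a), $\mathcal E(P_t)=\mathcal E(P_0)\le e^{-cnR^2}$, and $nR^2\gg\Lambda$. The exponent in the last term of (5) is $(1-o(1))\big(\frac{1-7\eta}{1+\eta}\big)^2\Lambda$. The claim follows.

In regime (b), the last term is $e^{-(1-o(1))\Lambda}$. By (2), $n\psi(P)=(1+o(1))\Lambda P^2/P_0^2$ whenever $P\asymp P_0$. Writing $\zeta=t/s$, we get
$$\mathcal E(P_0)\le e^{-(1-16\eta)\Lambda},\qquad\mathcal E(P_t)\le\exp\Big(-(1-16\eta)\min\Big\{\Lambda,\frac{\Lambda^2}{2\zeta^2}\Big\}\Big).$$
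Since $\zeta^2/2+\Lambda^2/(2\zeta^2)\ge\Lambda$, the middle term of (5) is at most $2\sqrt{2\Lambda}\,e^{-(1-16\eta)\Lambda}$. The claim follows here too. ∎

As $\eta$ is arbitrary, $\log(1/\beta_n)\ge(1-o(1))\Lambda$.

## 5 Lower Bounds

### 5.1 Lower Bounds for One-Shot Locally Private Protocols

We first show, by standard testing arguments, that Corollary 7 is tight.

**Theorem 13.** *Let $\epsilon\le1$, $s\le R/4$ and $e^{-R^2/s^2}\le\beta\le1/10$. Every one-shot $\epsilon$-LDP, $(s,\beta)$-Gaussian protocol has $n=\Omega\big(\epsilon^{-2}(\sigma^2/s^2+\log(R/s\beta))\big)$.*

*Proof.* Consider two data distributions at total variation distance $\Delta$. Duchi, Jordan and Wainwright (2013) bound the KL divergence between the resulting transcripts by $4(e^\epsilon-1)^2n\Delta^2$. The output laws therefore satisfy
$$\mathrm{KL}(\mathbb P_\mu\|\mathbb P_{\mu'})\le12\,\epsilon^2n\min\{1,(\mu-\mu')^2/\sigma^2\}.$$
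We also use $\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb P(A)\log(1/\mathbb P'(A))-\log2$, valid for every event $A$.

Let $A=\{T\le2s\}$. Then $\mathbb P_0(A)\ge0.87$ and $\mathbb P_{4s}(A)\le0.13$. Pinsker's inequality gives $\epsilon^2n\ge c\max\{1,\sigma^2/s^2\}$.

Next, $\mathbb P_R(A)\le\beta+e^{-R^2/8s^2}\le2\beta^{1/8}$. Hence $\epsilon^2n\ge c\log(1/\beta)-C$.

Finally, the events $A_j=\{|T-4sj|<2s\}$, for $0\le j\le R/4s$, are disjoint. So some $j$ has $\mathbb P_0(A_j)\le4s/R$, whereas $\mathbb P_{4sj}(A_j)\ge0.85$. Hence $\epsilon^2n\ge c\log(R/s)-C$.

The first of the three bounds absorbs the additive constants in the other two. ∎

### 5.2 Lower Bounds for All Purely Private Mechanisms

**Theorem 14.** *Suppose a mechanism's output probabilities change by a factor of at most $e^{\epsilon n}$ between any two datasets of size $n$. If it is $(s,\beta)$-Gaussian, then in both regimes of (1),*
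$$\log(1/\beta)\le(1+o(1))\Lambda.$$

The hypothesis holds for every centralized $\epsilon$-differentially private mechanism. In particular it holds for every $\epsilon$-LDP protocol, however interactive.

*Proof.* Take $\sigma=1$ and fix $\eta\in(0,1/10)$. For a point $t>0$ chosen below, put
$$H(\mu)=\mathbb P_\mu\big[T\in[t,t+s]\big],\qquad\Gamma(\mu)=\int_t^{t+s}g_\mu.$$
Then $|H-\Gamma|\le\beta$ on $[-R,R]$. Privacy gives, for all real $\mu$ and $\mu'$,
$$H(\mu)\le e^{\epsilon n}H(\mu').\tag{6}$$

**Regime (a).** Take $t=(1+\eta)\epsilon ns^2/(2R)$. Then $\Gamma(-R)\le e^{-(1+\eta)\epsilon n}\Gamma(R)$. By (6), $\Gamma(R)-\beta\le e^{\epsilon n}(\Gamma(-R)+\beta)$. Since $t\gg R$ and $\Lambda\gg n$, this gives
$$\beta\ge\tfrac14e^{-\epsilon n}\,\Gamma(R)=\exp\big(-((1+\eta)^2+o(1))\Lambda\big).$$

**Regime (b).** Take $t=s\sqrt\Lambda$ and $P=(1+\eta)\epsilon ns^2/(2t)$. Then $P^2=(1+\eta)^2P_0^2/2$, with $P_0$ as in Section 4. So $R\ll P\ll S$, and (2) gives
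$$\frac{nP^2}2\log\frac PR=\big((1+\eta)^2+o(1)\big)\frac\Lambda2,\qquad q:=\Gamma(0)=e^{-(1+o(1))\Lambda/2}.$$
Suppose that $\beta\le e^{-(1+3\eta)\Lambda}$ for infinitely many $n$. For large such $n$, the number $\delta=\beta/q$ satisfies
$$\log\frac1\delta\ge(1+2\eta)\,\frac{nP^2}2\log\frac PR.\tag{7}$$

Put $D=(H-\Gamma)/q$, so that $|D|\le\delta$ on $[-R,R]$. We will show that $D$ is still small at $\pm P$.

Since $H(0)\le2q$, Fact 3 and (6) give $|H(z)|\le2q\,e^{\epsilon n+ny^2/2}$. Moreover,
$$\Gamma(z)/q\ \text{ is a weighted average of }\ e^{vz/s^2-z^2/2s^2}\ \text{ over }v\in[t,t+s].\tag{8}$$
Thus $|D(z)|\le e^{Cn+ny^2/2}$ for $|z|\le2P$. The function $G(z)=e^{nz^2/4}D(z)$ therefore satisfies
$$|G(z)|\le e^{Cn+n|z|^2/4}\ \text{ for }|z|\le2P,\qquad|G|\le\delta\,e^{nR^2/4}\ \text{ on }[-R,R].$$

The map $w\mapsto\frac R2(w+w^{-1})$ sends the unit circle onto $[-R,R]$, and larger circles onto ellipses. Let $1<\varrho_1<\varrho_2$ be the radii whose ellipses have semi-major axes $P$ and $(1+\eta)P$. Apply Hadamard's three-circles theorem to $G(\frac R2(w+w^{-1}))$ at the radii $1,\varrho_1,\varrho_2$. The unit circle receives the weight
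$$\frac{\log(\varrho_2/\varrho_1)}{\log\varrho_2}=(1+o(1))\frac{\log(1+\eta)}{\log(P/R)}.$$
Using (7), and the fact that $n+nR^2=o(nP^2)$, we obtain
$$\log|D(\pm P)|=\log|G(\pm P)|-\frac{nP^2}4\le\frac{nP^2}2\Big(\eta+\frac{\eta^2}2-(1+2\eta)\log(1+\eta)+o(1)\Big).$$
We have $(1+2\eta)\log(1+\eta)\ge\eta+\eta^2$ and $P\to\infty$. So $|D(\pm P)|\le e^{-\epsilon n}$ for large $n$.

By (8), and since $P^2/s^2=o(n)$,
$$H(P)\ge q\,e^{(1+\eta)\epsilon n/2-o(n)},\qquad H(-P)\le2q\,e^{-(1+\eta)\epsilon n/2}.$$
This contradicts (6). In both regimes, letting $\eta\to0$ completes the proof. ∎

Theorems 12 and 14 together give $\log(1/\beta_n)=(1+o(1))\Lambda$ in both the local and the centralized model. In regime (b), the obstruction lies at means $\pm P$ far outside $[-R,R]$, where the mechanism promises no accuracy at all. This is why a tighter bound $R$ improves the exponent only through the factor $\sqrt{\log(S/\rho^2)}$.

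## References

- V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. *Comm. Pure Appl. Math.*, 1961.
- M. Bun, J. Nelson and U. Stemmer. Heavy hitters and the structure of local privacy. *PODS*, 2018.
- A. Cheu and D. Nayak. Differentially private multi-sampling from distributions. *ALT*, 2025.
- J. Duchi, M. Jordan and M. Wainwright. Local privacy and statistical minimax rates. *FOCS*, 2013.
- S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.
- C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- M. Gaboardi, R. Rogers and O. Sheffet. Locally private mean estimation: $Z$-test and tight confidence intervals. arXiv:1810.08054, 2018.
- B. Ghazi, X. Hu, R. Kumar and P. Manurangsi. On differentially private sampling from Gaussian and product distributions. arXiv:2306.12549, 2023.
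- V. Iverson, G. Kamath and A. Mouzakis. Optimal differentially private sampling of unbounded Gaussians. *COLT*, 2025.
- M. Joseph, J. Kulkarni, J. Mao and Z. S. Wu. Locally private Gaussian estimation. *NeurIPS*, 2019.
- N. Kalinin and L. Steinberger. Efficient estimation of a Gaussian mean with local differential privacy. arXiv:2402.04840, 2024.
- G. Kamath, A. Mouzakis, M. Regehr, V. Singhal, T. Steinke and J. Ullman. A bias-variance-privacy trilemma for statistical estimation. Preprint, 2023.
- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? *FOCS*, 2008.
- M. Keane and G. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, 1994.
- Z. Li and T. Liu. Ranking experiments under sequential sampling. arXiv:2608.19897, 2026.
- Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.* 15(1A):93–115, 2005.
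- S. Warner. Randomized response: a survey technique for eliminating evasive answer bias. *JASA*, 1965.
- R. Zare Moayedi, M. H. Yassaee and J. B. Ebrahimi. Optimal private Gaussian multi-sampling. arXiv:2611.30146, 2026.
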